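\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,cite,hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
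\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Exact Solvability and Sharp Thresholds for Stochastic LQ Control\\ with Random Coefficients and a Terminal Mean-Field Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a non-homogeneous stochastic linear-quadratic problem with bounded random coefficients in a Brownian filtration, whose cost contains an arbitrary function of the terminal mean. We give a necessary and sufficient condition for solvability in terms of regularized stochastic Riccati equations, without assuming definiteness, uniform convexity or controllability. For nonnegative, nondegenerate weights and a quadratic mean-field cost, we then derive a closed-form sufficient condition from two bounds on the drift. It is the best possible condition in terms of these bounds when the terminal weight is constant and the state dimension is at least three. In the mean-variance case we determine, in every dimension, the exact horizons for which the bounds guarantee solvability. The critical horizon is infinite in dimension one, is given by a semilinear heat equation in dimension two, and is an explicit, strictly smaller number in all higher dimensions.
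\end{abstract}

\section{Introduction}\label{sec:intro}

Throughout, $W$ is a scalar Brownian motion on a complete probability space, $\F=\{\cF_t\}$ is its augmented natural filtration, and $T>0$. Controls belong to the Hilbert space $\cU$ of progressively measurable $\R^m$-valued processes with $\|u\|^2:=\E\int_0^T|u|^2\dd s<\infty$. A control drives the $\R^n$-valued state
\begin{equation}\label{state}
\dd X=(AX+Bu+a)\dd s+(CX+Du+b)\dd W,\qquad X(0)=x,
\end{equation}
and incurs the cost $J(u):=J_0(u)+g(\E[X(T)])$, where
\begin{equation}\label{cost}
J_0(u):=\E\bigg\{\int_0^T\big[\ell(X,u)+2\ip{q}{X}+2\ip{p}{u}\big]\dd s+\ip{GX(T)}{X(T)}+2\ip{\xi}{X(T)}\bigg\}
\end{equation}
and $\ell(y,v):=\ip{Qy}{y}+2\ip{Sy}{v}+\ip{Rv}{v}$. All coefficients in \eqref{state} and \eqref{cost} may be random. The function $g:\R^n\to\R\cup\{+\infty\}$ is arbitrary. Its main instance is
\begin{equation}\label{quadg}
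g(d)=\ip{\bar Gd}{d}-2\ip{\zeta}{d},\qquad \bar G=\bar G^\top\in\R^{n\times n},\quad \zeta\in\R^n .
\end{equation}

\begin{prob}\label{P1}
Minimize $J$ over $\cU$.
\end{prob}

We call the problem \textbf{finite} if $\inf J>-\infty$, and \textbf{solvable} if the infimum is attained. With \eqref{quadg} and $S=0$, it includes the stochastic linear-quadratic (LQ) problem of Shao, Xu and Zhang \cite{SXZ}, as one sees by expanding the squares in their cost.

The motivating example is mean-variance (MV) selection for an investor with $n$ accounts. There $G$ is a constant positive definite matrix and $\bar G=-G$, so the quadratic terminal terms add up to a weighted variance of $X(T)$. A variance does not penalize constants, so solvability is not automatic.

Without the mean-field term, the LQ problem with random coefficients leads to the stochastic Riccati equation (SRE) of Bismut \cite{Bismut}. The SRE was solved for nonnegative, nondegenerate weights by Tang \cite{Tang} and Kohlmann and Tang \cite{KT}, and under uniform convexity by Sun, Xiong and Yong \cite{SXY}. Degenerate problems are treated by Sun, Li and Yong \cite{SLY} for deterministic coefficients and by Zhang, Yang and Meng \cite{ZYM} for random ones.

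For mean-field problems with deterministic coefficients, see Yong \cite{Yong} and Sun \cite{Sun}. With random coefficients, Xiong and Xu \cite{XX} use Lagrange multipliers, and Wei and Yong \cite{WY} develop an operator Riccati theory, both under positivity conditions. In \cite{WYY,WY}, open-loop solvability is shown to be equivalent to convexity of the cost together with solvability of a coupled forward-backward system with operator coefficients. Zhang and Zhang \cite{ZZ} impose the terminal mean as a constraint.

The closest work is \cite{SXZ}. Its authors assume nonnegative, nondegenerate weights and use that every terminal mean can be reached. They construct a matrix $\Psi$ from the SRE and prove that
\begin{equation}\label{old}
\bar G+\Psi^{-1}>0
\end{equation}
implies unique solvability \cite[Theorems 3 and 6]{SXZ}. As $\Psi$ is rarely explicit, they deduce the simpler sufficient condition $\bar G+\E[G^{-1}]^{-1}>0$. The MV problem lies exactly on the boundary of that condition. To cover it one needs $\Phi:=\E[G^{-1}]-\Psi$ to be positive definite, and they ask when this is so.

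We improve these results in three ways.

\textbf{First}, Theorem \ref{thm:main} characterizes finiteness and solvability of Problem \ref{P1}, and describes all optimal controls, for arbitrary bounded coefficients and arbitrary $g$. The criterion involves a limit of regularized SREs. It covers solvable problems whose own SRE has no solution. For coercive $J_0$ and quadratic $g$, it shows that \eqref{old}, read on the range of $\Psi$, is necessary as well as sufficient for unique solvability.

\textbf{Second}, for nonnegative, nondegenerate weights, Theorem \ref{thm:sharp} bounds $\Psi$ in closed form. In the simplest case $G=I_n$ and
\[
|Ay+Bv|\leq\alpha|y|+\beta\big(|Cy+Dv|^2+\ell(y,v)\big)^{1/2}\qquad\text{for all }y,v.
\]
Here $\alpha$ plays the role of a bound on interest and transfer rates, and $\beta$ of a bound on the market price of risk. We obtain $\Psi\leq k(T)I_n$ for an explicit function $k\leq1$, and hence solvability when $\bar G>-k(T)^{-1}I_n$. For $n\geq3$ and every other $\bar G$, some problem obeying the same bounds is not even finite. The sufficiency part also allows a random $G$.

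\textbf{Finally}, for $\alpha,\beta>0$, Theorem \ref{thm:mv} shows that all MV problems in this class are solvable if and only if $T<T_n$, where
\[
T_1=\infty,\qquad \frac{\pi}{2\alpha}\geq T_2>T_3=T_4=\dots=\frac{2\pi\alpha+2\beta^2\log\big(\beta^2/(2\alpha)\big)}{4\alpha^2+\beta^4}.
\]
The number $T_2$ is determined by a parabolic equation on the circle.

Several tools are borrowed. Fixing the terminal mean and splitting the adjoint equation follow \cite{SXZ,ZZ}. Regularizing the control weight follows \cite{SLY,Sun}. Our extremal processes diffuse tangentially to a moving curve, an idea used for relative arbitrage by Fernholz, Karatzas and Ruf \cite{FKR} and Larsson and Ruf \cite{LR}. To start such a process at the origin in a given Brownian filtration, we use a coupling of \'Emery and Schachermayer \cite{ES}, whose result Cox and Robinson \cite{CR} applied for a similar purpose.

Section \ref{sec:pre} contains the assumptions and the auxiliary problems. Section \ref{sec:sol} proves the exact criterion, and Section \ref{sec:sharp} the sharp thresholds. Examples and open questions follow in Sections \ref{sec:ex} and \ref{sec:con}.

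\section{Preliminaries and Bridge Problems}\label{sec:pre}

\subsection{Notation and spaces}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $M^\dagger$ for the Moore--Penrose inverse, and $e_1,\dots,e_n$ for the standard basis. A symmetric matrix process is \emph{uniformly positive} if it dominates $\delta I$ for some constant $\delta>0$. A quadratic form on $\cU$ is \emph{coercive} if it dominates $\delta\|\cdot\|^2$ for some $\delta>0$.

Among progressively measurable processes, $L^2_\F$ consists of those with $\E\int_0^T|X|^2\dd s<\infty$, and $L^{2,c}_\F$ of the continuous ones with $\E\sup_s|X(s)|^2<\infty$. The space $L^{2,\mathrm{bmo}}_\F$ consists of those $\Lambda$ for which $\E[\int_\tau^T|\Lambda|^2\dd s\,|\,\cF_\tau]$ is bounded uniformly over stopping times $\tau\leq T$. Integration by parts against the running maximum of $|X|^2$ gives the standard implication
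\begin{equation}\label{bmo}
\Lambda\in L^{2,\mathrm{bmo}}_\F,\quad X\in L^{2,c}_\F\quad\Longrightarrow\quad |\Lambda||X|\in L^2_\F .
\end{equation}

Let $X^u$ be the solution of \eqref{state} with $x=0$ and $a=b=0$, and put
\[
Lu:=\E[X^u(T)],\qquad N(u):=\E\bigg[\int_0^T\ell(X^u,u)\dd s+\ip{GX^u(T)}{X^u(T)}\bigg].
\]
Under Assumption \ref{A1} below, $L$ is bounded and $N$ is the quadratic form of a bounded self-adjoint operator $\cN$ on $\cU$. The difference $J_0-N$ is continuous and affine. The set $\cD$ of reachable means $\E[X(T)]$ is an affine space with direction $\cR:=\Ran L$. By \emph{zero data} we mean that $x,a,b,q,p,\xi$ all vanish.

\subsection{Assumptions on the coefficients}

The first assumption is in force throughout, and Section \ref{sec:sol} needs no other.

\begin{assumption}\label{A1}
The processes $A,B,C,D,Q,S,R$ are bounded and progressively measurable, $G$ is bounded and $\cF_T$-measurable, and $Q,R,G$ are symmetric. Moreover, $a,b,q,p\in L^2_\F$, the variable $\xi$ is $\cF_T$-measurable and square integrable, and $g$ is finite at some point of $\cD$.
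\end{assumption}

The second is used in Section \ref{sec:sharp}. It contains both settings of \cite[Theorem 6]{SXZ}.

\begin{assumption}\label{A2}
We have $S=0$, $Q\geq0$ and $R\geq0$. For some $\delta>0$, $G\geq\delta I_n$ and $R+D^\top D\geq\delta I_m$.
\end{assumption}

\begin{lemma}\label{lem:coercive}
Under Assumption \ref{A2}, $N$ is coercive.
\end{lemma}

\begin{proof}
Write $X=X^u$, $f=AX+Bu$ and $\sigma=CX+Du$. Then
\begin{equation}\label{ubound}
\delta|u|^2\leq \ell(X,u)+2|\sigma|^2+2|CX|^2 .
\end{equation}
Hence $2\ip{X}{f}+|\sigma|^2+\ell\geq\frac\delta4|u|^2-c_1|X|^2$ for some constant $c_1>0$. It\^o's formula for $e^{c_1s}|X|^2$ yields $\frac\delta4\|u\|^2\leq e^{c_1T}\E[|X(T)|^2+\int_0^T\ell\dd s]$, and $G\geq\delta I_n$ completes the proof.
\end{proof}

\subsection{Bridge problems}

For $\eps\geq0$ let $J_\eps(u):=J_0(u)+\eps\|u\|^2$. We use regularized versions of two problems from \cite{SXZ}.

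\begin{prob}\label{P2}
Given $d\in\cD$, minimize $J_\eps(u)$ subject to $\E[X(T)]=d$. The infimum is denoted by $V_\eps(d)$, and $V:=V_0$.
\end{prob}

\begin{prob}\label{P3}
Given $\lambda\in\R^n$, minimize $J_\eps(u)+2\ip{\lambda}{\E[X(T)]}$ over $\cU$.
\end{prob}

Finiteness of Problem \ref{P1} directly gives $N\geq0$ only on $\ker L$, whereas the SRE requires convexity on all of $\cU$. In a Brownian filtration these two properties coincide. The proof uses the familiar device of multiplying a control by a random variable that is known before the control starts.

\begin{lemma}\label{lem:local}
If $N\geq0$ on $\ker L$, then $N\geq0$ on $\cU$.
\end{lemma}

\begin{proof}
Suppose $N(u)<0$. Since $N$ is continuous, we may assume that $u=0$ on $[0,t]$ for some $t>0$. If $\theta$ is bounded and $\cF_t$-measurable, then $\theta u\in\cU$ and $X^{\theta u}=\theta X^u$. Thus
\[
N(\theta u)=\E[\theta^2\chi],\qquad \chi:=\E\bigg[\int_0^T\ell(X^u,u)\dd s+\ip{GX^u(T)}{X^u(T)}\,\bigg|\,\cF_t\bigg].
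\]
The event $\{\chi<0\}$ has positive probability and $\cF_t$ has no atoms. Split this event into $n+1$ sets in $\cF_t$ of positive probability. Some nontrivial linear combination $\theta$ of their indicators satisfies $L(\theta u)=0$, and it has $N(\theta u)<0$. This is a contradiction.
\end{proof}

\section{Solution to Problem \ref{P1}}\label{sec:sol}

\subsection{Regular solutions of the SRE}

For $\eps\geq0$, the SRE of $J_\eps$ is
\begin{equation}\label{SRE}
\left\{\begin{aligned}
&\dd P=-\big[PA+A^\top P+C^\top PC+\Lambda C+C^\top\Lambda+Q-\Theta^\top K\Theta\big]\dd s+\Lambda\dd W,\qquad P(T)=G,\\
&K:=R+\eps I_m+D^\top PD,\qquad \Theta:=-K^{-1}\big(B^\top P+D^\top PC+D^\top\Lambda+S\big).
\end{aligned}\right.
\end{equation}
A symmetric solution $(P,\Lambda)$ is \emph{regular} if $P$ is bounded and continuous, $\Lambda\in L^2_\F$, and $K$ is uniformly positive. We rely on the following theorem of Sun, Xiong and Yong.

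\begin{lemma}[{\cite[Section 6]{SXY}}]\label{lem:SXY}
If $N+\eps\|\cdot\|^2$ is coercive, then \eqref{SRE} has a regular solution with the following property. For every $t<T$ and every square integrable $\cF_t$-measurable initial state, the LQ problem on $[t,T]$ with weights $Q,S,R+\eps I_m,G$ and with $a,b,q,p,\xi=0$ has a unique optimal pair, and this pair satisfies $u=\Theta X$.
\end{lemma}

Whenever this lemma applies, $(P,\Lambda)$ denotes the solution that it provides.

\begin{proposition}\label{prop:convex}
Every regular solution has $\Lambda,\Theta\in L^{2,\mathrm{bmo}}_\F$. Moreover, $N\geq0$ if and only if \eqref{SRE} has a regular solution for every $\eps>0$.
\end{proposition}

\begin{proof}
Choose $c_1$ with $\tilde P:=P+c_1I_n\geq0$. Since $\tr(\tilde P\Theta^\top K\Theta)\geq0$, the drift of the bounded process $\tr\tilde P^2$ is at least $\frac12\tr\Lambda^2-c_2$ for a constant $c_2$. This proves the first claim.

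Take $a,b,q,p,\xi=0$. By \eqref{bmo} we may take expectations in It\^o's formula for $\ip{PX}{X}$, which gives
\begin{equation}\label{square0}
J_\eps(u)=\ip{P(0)x}{x}+\E\int_0^T\ip{K(u-\Theta X)}{u-\Theta X}\dd s .
\end{equation}
With $x=0$ we get $N+\eps\|\cdot\|^2\geq0$. If this holds for all $\eps>0$, then $N\geq0$. The converse follows from Lemma \ref{lem:SXY}.
\end{proof}

\subsection{Solution to the bridge problems and Problem \ref{P1}}

Fix $\eps\geq0$ such that $N+\eps\|\cdot\|^2$ is coercive. Put $\hat A:=A+B\Theta$ and $\hat C:=C+D\Theta$, and consider the linear backward equations
\begin{align}
\dd H&=-\big[\hat A^\top H+\hat C^\top\Gamma+(\hat C^\top P+\Lambda)b+Pa+q+\Theta^\top p\big]\dd s+\Gamma\dd W,& H(T)&=\xi+\lambda,\label{H}\\
\dd\mathbf H&=-\big[\hat A^\top\mathbf H+\hat C^\top\mathbf\Gamma\big]\dd s+\mathbf\Gamma\dd W,&\mathbf H(T)&=I_n.\label{HH}
\end{align}
Let $(H^0,\Gamma^0)$ be the solution of \eqref{H} for $\lambda=0$, and define
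\begin{gather*}
F:=B^\top\mathbf H+D^\top\mathbf\Gamma,\qquad v^0:=-K^{-1}\big(B^\top H^0+D^\top\Gamma^0+D^\top Pb+p\big),\\
\Psi_\eps:=\E\int_0^TF^\top K^{-1}F\dd s,\qquad
\psi_\eps:=\mathbf H(0)^\top x+\E\int_0^T\big(F^\top v^0+\mathbf H^\top a+\mathbf\Gamma^\top b\big)\dd s,\\
\Delta_\eps:=\ip{P(0)x+2H^0(0)}{x}+\E\int_0^T\big[\ip{Pb}{b}+2\ip{H^0}{a}+2\ip{\Gamma^0}{b}-\ip{Kv^0}{v^0}\big]\dd s .
\end{gather*}
We omit the index when $\eps=0$. Then $\Psi$ is the matrix of \cite{SXZ}. The next result carries the calculations of \cite{KT,SXZ} over to indefinite weights and singular $\Psi_\eps$.

\begin{proposition}\label{prop:bridge}
Suppose that $N+\eps\|\cdot\|^2$ is coercive. Then \eqref{H} and \eqref{HH} are uniquely solvable in $L^{2,c}_\F\times L^2_\F$. We have $\cR=\Ran\Psi_\eps$, $\cD=\psi_\eps+\cR$, and
\begin{equation}\label{varPsi}
\ip{\Psi_\eps z}{z}=\max_{u\in\cU}\big\{2\ip{z}{Lu}-N(u)-\eps\|u\|^2\big\},\qquad z\in\R^n.
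\end{equation}
For $d\in\cD$, Problem \ref{P2} has a unique solution $u_{\eps,d}$. It is affine in $d$, and
\begin{align}
u_{\eps,d}&=\Theta X+v^0+K^{-1}F\Psi_\eps^\dagger(d-\psi_\eps),\label{ued}\\
V_\eps(d)&=\Delta_\eps+\ip{\Psi_\eps^\dagger(d-\psi_\eps)}{d-\psi_\eps}.\label{Ved}
\end{align}
\end{proposition}

\begin{proof}
By coercivity, Problem \ref{P3} has a unique solution $u=u^\lambda$. Let $X$ be its state, and let $(Y,Z)\in L^{2,c}_\F\times L^2_\F$ solve the equation with bounded coefficients
\[
\dd Y=-\big(A^\top Y+C^\top Z+QX+S^\top u+q\big)\dd s+Z\dd W,\qquad Y(T)=GX(T)+\xi+\lambda .
\]
The first-order condition is $B^\top Y+D^\top Z+SX+(R+\eps I_m)u+p=0$. Set
\[
H:=Y-PX,\qquad \Gamma:=Z-\Lambda X-P(CX+Du+b).
\]
By \eqref{bmo}, $(H,\Gamma)\in L^{2,c}_\F\times L^2_\F$. The first-order condition becomes
\begin{equation}\label{foc}
K(u-\Theta X)=-\big(B^\top H+D^\top\Gamma+D^\top Pb+p\big).
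\end{equation}
By It\^o's formula, $H$ has diffusion coefficient $\Gamma$ and drift
\[
-\big[A^\top H+C^\top\Gamma+(C^\top P+\Lambda)b+Pa+q-\Theta^\top K(u-\Theta X)\big].
\]
Together with \eqref{foc}, this shows that $(H,\Gamma)$ solves \eqref{H}. Zero data and $\lambda=e_i$ give the columns of a solution of \eqref{HH}.

Now let $(H,\Gamma)\in L^{2,c}_\F\times L^2_\F$ satisfy $\dd H=-(\hat A^\top H+\hat C^\top\Gamma)\dd s+\Gamma\dd W$. For every square integrable state-control pair on $[t,T]$,
\begin{equation}\label{dual}
\E\ip{H}{X}\Big|_t^T=\E\int_t^T\big[\ip{B^\top H+D^\top\Gamma}{u-\Theta X}+\ip{H}{a}+\ip{\Gamma}{b}\big]\dd s .
\end{equation}
If $H(T)=0$, apply this with $a=b=0$ to the pair of Lemma \ref{lem:SXY} with $X(t)=H(t)$. The result is $\E|H(t)|^2=0$. This proves uniqueness for both equations. In particular, the solution of \eqref{H} is $(H^0+\mathbf H\lambda,\Gamma^0+\mathbf\Gamma\lambda)$.

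For any $u\in\cU$ put $w:=u-\Theta X-v^0\in L^2_\F$. It\^o's formula for $\ip{PX}{X}+2\ip{H^0}{X}$, and \eqref{dual} for the columns of $\mathbf H$, give
\[
J_\eps(u)=\Delta_\eps+\E\int_0^T\ip{Kw}{w}\dd s,\qquad \E[X(T)]=\psi_\eps+\E\int_0^TF^\top w\dd s .
\]
By \eqref{foc}, $u^\lambda$ corresponds to $w=-K^{-1}F\lambda$. Its terminal mean is therefore $\psi_\eps-\Psi_\eps\lambda$, and $J_\eps(u^\lambda)=\Delta_\eps+\ip{\Psi_\eps\lambda}{\lambda}$.

On the other hand, $u^\lambda=u^0-(\cN+\eps)^{-1}L^*\lambda$. Hence $\Psi_\eps=L(\cN+\eps)^{-1}L^*$, which gives \eqref{varPsi} and $\Ran\Psi_\eps=\cR$. For $d\in\cD$ take $\lambda=\Psi_\eps^\dagger(\psi_\eps-d)$. Then $u^\lambda$ has terminal mean $d$, so it is the unique solution of Problem \ref{P2}. This yields \eqref{ued} and \eqref{Ved}.
\end{proof}

We can now decide the solvability of Problem \ref{P1} from the quantities \eqref{Ved}.

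\begin{theorem}\label{thm:main}
Let Assumption \ref{A1} hold.
\begin{enumerate}
\item If \eqref{SRE} has no regular solution for some $\eps>0$, then $\inf J=-\infty$.
\item Otherwise, the polynomials \eqref{Ved} decrease to $V$ as $\eps\downarrow0$. Either $V\equiv-\infty$ and $\inf J=-\infty$, or $V$ is a convex polynomial of degree at most two on $\cD$ and $\inf J=\inf_{\cD}(V+g)$.
\item In the last case, the set
\[
\cA:=\big\{d\in\cD:\ V_\eps(d)-V(d)=O(\eps)\text{ as }\eps\downarrow0\big\}
\]
is an affine subspace, possibly empty. Problem \ref{P1} is solvable if and only if $\cA$ contains a minimizer of $V+g$ over $\cD$.
\item For $d\in\cA$, the feedback controls \eqref{ued} converge in $\cU$ to a control $u_d$ as $\eps\downarrow0$. The optimal controls of Problem \ref{P1} are exactly the sums $u_d+w$, where $d\in\cA$ minimizes $V+g$ over $\cD$, $Lw=0$ and $N(w)=0$.
\end{enumerate}
\end{theorem}

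\begin{proof}
(1) By Proposition \ref{prop:convex} and Lemma \ref{lem:local}, some $w\in\ker L$ has $N(w)<0$. Take $u$ with $J(u)<\infty$. The terminal mean is constant along $u+\theta w$, so $J(u+\theta w)\to-\infty$ as $\theta\to\infty$.

(2) Now $N\geq0$, so Proposition \ref{prop:bridge} applies for every $\eps>0$. Exchanging the infima over $\eps$ and $u$ shows that $V_\eps\downarrow V$. For $d,d_0\in\cD$, convexity gives
\[
2V_\eps(d)\leq V_\eps(d_0)+V_\eps(2d-d_0).
\]
Thus $V(d_0)=-\infty$ forces $V\equiv-\infty$, and then $\inf J=-\infty$. If $V$ is finite, it is a pointwise limit of convex polynomials of degree at most two. So it is such a polynomial, and the coefficients converge. The formula for $\inf J$ follows by minimizing first with the terminal mean fixed.

(3) We show that three statements about $d\in\cD$ are equivalent:
\begin{itemize}
\item[(a)] the infimum $V(d)$ is attained;
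\item[(b)] $d\in\cA$;
\item[(c)] $\|u_{\eps,d}\|$ stays bounded as $\eps\downarrow0$.
\end{itemize}
We have
\begin{equation}\label{tikh}
\eps\|u_{\eps,d}\|^2\leq V_\eps(d)-V(d)\leq\eps\|u\|^2,
\end{equation}
where the first inequality always holds and the second holds for every $u$ attaining $V(d)$. Hence (a) implies (b), and (b) implies (c). The functional $J_0$ is convex and continuous, hence weakly lower semicontinuous, and $J_0(u_{\eps,d})\leq V_\eps(d)\to V(d)$. Every weak limit point of $u_{\eps,d}$ therefore has terminal mean $d$ and attains $V(d)$. So (c) implies (a).

Since $u_{\eps,d}$ is affine in $d$, (c) shows that $\cA$ is affine. A control is optimal for Problem \ref{P1} exactly when its terminal mean $d$ minimizes $V+g$ and it attains $V(d)$. This gives the criterion.

(4) For $d\in\cA$, the controls attaining $V(d)$ form a closed convex set. Let $u_d$ be its element of least norm. By \eqref{tikh}, $\|u_{\eps,d}\|\leq\|u_d\|$. So $u_d$ is the only weak limit point, and the same bound makes the convergence strong. Finally, the first-order condition at $u_d$ gives $J_0(u_d+w)=V(d)+N(w)$ for all $w\in\ker L$.
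\end{proof}

Neither $V$ nor $\cA$ depends on $g$. For quadratic $g$, what remains is linear algebra.

\begin{corollary}\label{cor:quad}
Let $g$ be given by \eqref{quadg}.
\begin{enumerate}
\item Suppose that $N\geq0$ and that $V$ is finite, and fix $d_0\in\cD$. The limits $\Pi:=\lim_{\eps\downarrow0}\Psi_\eps^\dagger$ and $\varpi:=\lim_{\eps\downarrow0}\Psi_\eps^\dagger(d_0-\psi_\eps)$ exist. Problem \ref{P1} is solvable if and only if $\bar G+\Pi\geq0$ on $\cR$ and
\[
\Pi(d-d_0)+\varpi+\bar Gd-\zeta\in\cR^\perp\quad\text{for some }d\in\cA .
\]
It is finite if and only if the same holds with $\cD$ in place of $\cA$.
\item If $N$ is coercive, then $\cA=\cD$ and $\Pi=\Psi^\dagger$, and $\varpi=0$ for $d_0=\psi$. Problem \ref{P1} then has exactly one optimal control if and only if
\begin{equation}\label{new}
\bar G+\Psi^\dagger>0\quad\text{on }\Ran\Psi .
\end{equation}
This control is $\Theta X+v^0-K^{-1}F\lambda$, where $\eps=0$ and $\lambda=(I_n+\bar G\Psi)^{-1}(\bar G\psi-\zeta)$.
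\end{enumerate}
\end{corollary}

\begin{proof}
Convergence of the coefficients in \eqref{Ved} gives $V(d_0+r)=V(d_0)+2\ip{\varpi}{r}+\ip{\Pi r}{r}$ for $r\in\cR$. A quadratic polynomial is bounded below exactly when it is convex and has a critical point, and its critical points are then its minimizers. This proves (1).

For (2), apply Proposition \ref{prop:bridge} with $\eps=0$. Optimal controls correspond bijectively to minimizers of $V+g$, and there is exactly one minimizer if and only if \eqref{new} holds. Assume \eqref{new}. If $(I_n+\bar G\Psi)y=0$, then $r=\Psi y$ satisfies $\ip{(\bar G+\Psi^\dagger)r}{r}=0$, so $r=0$ and $y=0$. Thus $\lambda$ is well defined, and $d=\psi-\Psi\lambda$ is the critical point of $V+g$.
\end{proof}

\begin{remark}
The form $N$ is coercive in all the settings of \cite{SXZ}. When $\Psi$ is invertible, \eqref{new} is \eqref{old}, which is therefore also necessary for unique solvability. Invertibility of $\Psi$ means that $\cR=\R^n$. For $n\geq2$ this does not follow from condition (2.2) of \cite{SXZ}, contrary to Lemma 1 there. The system $\dd X_1=u\dd s$, $\dd X_2=0$ satisfies that condition and has $\dim\cR=1$.
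\end{remark}

\section{Sharp Conditions on the Coefficients}\label{sec:sharp}

In this section Assumption \ref{A2} holds and $g$ is given by \eqref{quadg}. By Lemma \ref{lem:coercive}, unique solvability is equivalent to \eqref{new}. For $X=X^u$ we keep the notation $f=AX+Bu$ and $\sigma=CX+Du$.

\subsection{The kernel of $\Phi$}

We need the standard linearization of a Lipschitz drift.

\begin{lemma}\label{lem:dual}
Let $X\in L^{2,c}_\F$ and $\sigma\in L^2_\F$ satisfy $\dd X=f\dd s+\sigma\dd W$, $X(0)=0$ and $|f|\leq\alpha|X|+\beta|\sigma|$, with constants $\alpha,\beta\geq0$. There are matrix processes with $|\tilde A|\leq\alpha$ and $|\tilde B|\leq\beta$ such that, for each $y\neq0$, the solution of
\[
\dd Y=-\tilde A^\top Y\dd s-\tilde B^\top Y\dd W,\qquad Y(0)=y,
\]
never vanishes and satisfies $\E\ip{Y(T)}{X(T)}=0$.
\end{lemma}

\begin{proof}
With the convention $0/0=0$, put $\hat f=f/(\alpha|X|+\beta|\sigma|)$, $\tilde A=\alpha\hat fX^\top/|X|$ and $\tilde B=\beta\hat f\sigma^\top/|\sigma|$. Then $f=\tilde AX+\tilde B\sigma$, so $\ip{Y}{X}$ is a martingale. The fundamental matrix of a linear equation with bounded coefficients is invertible, so $Y$ never vanishes.
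\end{proof}

\begin{proposition}\label{prop:Phi}
The matrix $\Phi=\E[G^{-1}]-\Psi$ is positive semidefinite. We have $\Phi z=0$ if and only if some $u\in\cU$ satisfies $\ell(X^u,u)=0$ and $X^u(T)=G^{-1}z$. Moreover, $\Phi>0$ in each of the following cases:
\begin{enumerate}
\item $R$ is almost everywhere positive definite;
\item $n=1$;
\item $D^\top D$ is uniformly positive, and $G$ and $A-BD^\dagger C$ are deterministic.
\end{enumerate}
\end{proposition}

\begin{proof}
Completing the square in \eqref{varPsi} gives
\[
\ip{\Phi z}{z}=\min_{u\in\cU}\E\bigg[\int_0^T\ell(X^u,u)\dd s+\big|G^{1/2}\big(X^u(T)-G^{-1}z\big)\big|^2\bigg].
\]
This proves the first two claims. Let $\Phi z=0$, let $u$ be the corresponding control, and write $X=X^u$.

In case (1), $u=0$, and so $z=0$. In case (2), \eqref{ubound} shows that Lemma \ref{lem:dual} applies. With $y=1$ we get $Y>0$ and $z\,\E[Y(T)/G]=0$, so $z=0$.

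In case (3), $f=A_0X+BD^\dagger\sigma$ with $A_0:=A-BD^\dagger C$. Let $M$ solve $M'=-MA_0$, $M(T)=G$. The process $MX$ ends at $z$ and satisfies the hypotheses of Lemma \ref{lem:dual} with $\alpha=0$. Then $Y$ is a martingale, so $\ip{y}{z}=0$ for every $y$.
\end{proof}

\subsection{The sharp threshold for $\bar G$}

Let $\Sigma=\Sigma(0)+\int_0^\cdot\Upsilon\dd W$ be a bounded, uniformly positive matrix martingale with $\Sigma(T)\geq G^{-1}$. The natural choice is $\Sigma(t)=\E[G^{-1}|\cF_t]$, which equals $G^{-1}$ when $G$ is constant. Write $|y|_\Sigma^2:=\ip{\Sigma^{-1}y}{y}$.

\begin{assumption}\label{A3}
The constants $\alpha\geq0$ and $\beta>0$ are such that, for almost every $(s,\omega)$ and all $(y,v)\in\R^n\times\R^m$,
\[
|Ay+Bv|_\Sigma\leq\alpha|y|_\Sigma+\beta\Big(\big|(C-\Upsilon\Sigma^{-1})y+Dv\big|_\Sigma^2+\ell(y,v)\Big)^{1/2}.
\]
\end{assumption}

By the pointwise inequality \eqref{ubound}, such constants exist whenever $\Upsilon$ is bounded, and in particular for constant $\Sigma$. If $R$ is uniformly positive, they exist for every $\Sigma$. In these cases the assumption only names the constants.

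Put $c:=\beta^2/2$ and
\[
\cT(\kappa):=\int_0^\kappa\frac{\dd y}{2\alpha\sqrt{y(1-y)}+\beta^2(1-y)},\qquad T_*:=\cT(1).
\]
Let $k$ be the inverse of $\cT$ on $[0,T_*)$, and set $k(t)=1$ for $t\geq T_*$. Write $k=\sin^2\phi$ with $\phi\in[0,\pi/2]$. On $(0,T_*)$ we have
\begin{equation}\label{phi}
\phi'=\alpha+c\cot\phi,\qquad t=\frac{\alpha\phi(t)-c\log\big(\cos\phi(t)+\frac{\alpha}{c}\sin\phi(t)\big)}{\alpha^2+c^2}.
\end{equation}
If $\alpha=0$, then $T_*=\infty$ and $k(t)=1-e^{-\beta^2t}$. If $\alpha>0$, then
\[
T_*=\frac{2\pi\alpha+2\beta^2\log\big(\beta^2/(2\alpha)\big)}{4\alpha^2+\beta^4}.
\]

For sharpness we need an adapted motion on the circle that is centered at every positive time. The following lemma is a form of \cite[Proposition 3]{ES}. We include the coupling argument for completeness.

\begin{lemma}\label{lem:circle}
Let $\nu:(0,t_0]\to(0,\infty)$ be continuous with $\int_0^{t_0}\nu^2\dd s=\infty$. There are a progressively measurable $\varsigma$ with values in $\{-1,1\}$ and a continuous adapted $U$ on $(0,t_0]$, with values in the unit circle of $\mathbb C$, such that
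\begin{equation}\label{circle}
U(t)=U(s)\exp\bigg(i\int_s^t\varsigma\nu\dd W\bigg),\qquad 0<s\leq t\leq t_0 .
\end{equation}
Moreover, $\E[U(t)]=0$ for all $t\in(0,t_0]$.
\end{lemma}

\begin{proof}
Choose $t_j\downarrow0$ with $\int_{t_{j+1}}^{t_j}\nu^2\dd s=1$, and let $M_j(t)=\int_{t_{j+1}}^t\nu\dd W$ on $[t_{j+1},t_j]$. From a point $w$ of the circle at time $t_{j+1}$, follow $we^{-iM_j}$ until it meets $e^{iM_j}$, and follow $e^{iM_j}$ afterwards. This path satisfies \eqref{circle} with $\varsigma=-1$ before the meeting and $\varsigma=1$ after it. On the event $E_j=\{|M_j(t_j)|>\pi\}$, the process $e^{2iM_j}$ visits the whole circle. The meeting then takes place for every $w$, and the position at time $t_j$ does not depend on $w$.

Let $(U^l,\varsigma^l)$ start from $1$ at time $t_l$ and follow this rule on each later interval. On $E_j$, all these pairs with $l>j$ coincide on $(t_j,t_0]$. The events $E_j$ are independent and have the same positive probability, so infinitely many occur almost surely. Hence $(U^l,\varsigma^l)$ is eventually independent of $l$ on each $[s,t_0]$. Its limit is adapted, and it satisfies \eqref{circle} by dominated convergence for stochastic integrals.

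Since $\int\varsigma\dd W$ is an $\F$-Brownian motion, \eqref{circle} gives $|\E[U(t)]|\leq\exp(-\frac12\int_s^t\nu^2)$. Let $s\downarrow0$.
\end{proof}

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item Under Assumptions \ref{A1}--\ref{A3}, we have $\Psi\leq k(T)\Sigma(0)$. Problem \ref{P1} with \eqref{quadg} has a unique optimal control whenever
\begin{equation}\label{threshold}
\bar G+\frac{1}{k(T)}\,\Sigma(0)^{-1}>0 .
\end{equation}
\item Let $n\geq3$, $\alpha\geq0$, $\beta>0$ and $T>0$, and let $G=\Sigma^{-1}$ be a constant positive definite matrix. If $\bar G$ violates \eqref{threshold}, then some problem satisfying Assumptions \ref{A1}--\ref{A3} with these parameters has $\inf J=-\infty$. It can be chosen with $m=1$, $Q=0$ and $R=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Fix $u\in\cU$, $\eta>0$, and $z\in\R^n$ with $\ip{\Sigma(0)z}{z}=1$. Write $X=X^u$. For random vectors let $(Y,Y')_t:=\E\ip{\Sigma(t)^{-1}Y}{Y'}$, with norm $\|\cdot\|_t$. Since $\Sigma$ is a martingale, $\|\Sigma(t)z\|_t=1$. Define
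\[
\mu(t):=\E\ip{z}{X(t)}=(\Sigma z,X)_t,\qquad E(t):=\eta+\|X(t)\|_t^2+\E\int_0^t\ell(X,u)\dd s,\qquad \kappa:=\frac{\mu^2}{E}.
\]
Then $0\leq\kappa<1$ and $\kappa(0)=0$.

By It\^o's formula, the drift of $\ip{\Sigma^{-1}X}{X}$ is $2\ip{\Sigma^{-1}X}{f}+|\sigma-\Upsilon\Sigma^{-1}X|_\Sigma^2$. As $\Sigma$ is bounded, $\Upsilon\in L^{2,\mathrm{bmo}}_\F$, and \eqref{bmo} allows us to take expectations. Thus $\mu$ and $E$ are absolutely continuous, with
\[
\mu'=(\Sigma z,f)_t,\qquad E'=2(X,f)_t+j^2,\qquad j:=\Big(\E\big[|\sigma-\Upsilon\Sigma^{-1}X|_\Sigma^2+\ell(X,u)\big]\Big)^{1/2}.
\]
Assumption \ref{A3} and Minkowski's inequality give $\|f\|_t\leq\alpha\sqrt E+\beta j$. Also,
\[
\|\mu\Sigma z-\kappa X\|_t^2=\mu^2-2\kappa\mu^2+\kappa^2\|X\|_t^2\leq\kappa(1-\kappa)E .
\]
By the Cauchy--Schwarz inequality, for almost every $t$,
\begin{equation}\label{kappa}
\begin{aligned}
\kappa'=\frac{2(\mu\Sigma z-\kappa X,f)_t-\kappa j^2}{E}
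&\leq2\sqrt{\kappa(1-\kappa)}\Big(\alpha+\frac{\beta j}{\sqrt E}\Big)-\frac{\kappa j^2}{E}\\
&\leq2\alpha\sqrt{\kappa(1-\kappa)}+\beta^2(1-\kappa).
\end{aligned}
\end{equation}
The function $\cT$ is $C^1$ on $[0,1)$, so $\cT(\kappa(t))\leq t$. Hence $\kappa\leq k$.

Since $\Sigma(T)^{-1}\leq G$, we have $E(T)\leq\eta+N(u)$. Letting $\eta\downarrow0$ gives
\begin{equation}\label{HJ}
\ip{z}{Lu}^2\leq k(T)N(u).
\end{equation}
With \eqref{varPsi}, this yields $\Psi\leq k(T)\Sigma(0)$. Maximizing \eqref{HJ} over $z$ gives $\ip{\Sigma(0)^{-1}Lu}{Lu}\leq k(T)N(u)$. By \eqref{Ved} with zero data, $\ip{\Psi^\dagger r}{r}=\min\{N(u):Lu=r\}$ for $r\in\cR$. So $\Psi^\dagger\geq k(T)^{-1}\Sigma(0)^{-1}$ on $\cR$, and \eqref{threshold} implies \eqref{new}.

(2) Replace $X$ by $OG^{1/2}X$ for a suitable orthogonal matrix $O$. We may then assume that $G=\Sigma=I_n$ and $1+k(T)\ip{\bar Ge_1}{e_1}\leq0$. Suppose first that $T\leq T_*$, and set
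\[
\nu:=\frac{\beta}{\sin\phi},\qquad r(t):=\sin\phi(t)\exp\bigg(-\alpha\int_0^t\cot\phi\dd s\bigg),\qquad u:=\beta r\cot\phi .
\]
By \eqref{phi}, $\cot\phi$ is integrable at $0$ and $\nu^2$ is not. Moreover, $r'=cr\cot^2\phi$ and $0\leq u\leq\beta$.

Take $(U,\varsigma)$ from Lemma \ref{lem:circle} with $t_0=T$. Identify the span of $e_1,e_2,e_3$ with $\R\times\mathbb C$, and introduce the unit vectors
\[
\mathbf n:=(0,U),\quad \mathbf t:=(0,iU),\quad \mathbf e_r:=\sin\phi\,e_1+\cos\phi\,\mathbf n,\quad \mathbf e_\phi:=\cos\phi\,e_1-\sin\phi\,\mathbf n .
\]
Then $\dd\mathbf n=-\frac12\nu^2\mathbf n\dd s+\varsigma\nu\mathbf t\dd W$ and $\mathbf n=\cos\phi\,\mathbf e_r-\sin\phi\,\mathbf e_\phi$. On $(0,T]$ we obtain
\begin{align*}
\dd(r\mathbf e_r)&=\big[(r'-cr\cot^2\phi)\,\mathbf e_r+r(\phi'+c\cot\phi)\,\mathbf e_\phi\big]\dd s+u\varsigma\mathbf t\dd W\\
&=(\alpha r+\beta u)\,\mathbf e_\phi\dd s+u\varsigma\mathbf t\dd W .
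\end{align*}
The last integrands are bounded and $r(0)=0$, so this equation holds from time $0$. Therefore $X^u=r\mathbf e_r$ for the system
\begin{equation}\label{extremal}
A=\alpha\,\mathbf e_\phi\mathbf e_r^\top,\qquad B=\beta\,\mathbf e_\phi,\qquad C=0,\qquad D=\varsigma\mathbf t,\qquad Q=0,\qquad R=0 .
\end{equation}
It satisfies Assumptions \ref{A1}--\ref{A3}. Since $\E[\mathbf n(T)]=0$, we have
\[
N(u)=r(T)^2>0,\qquad Lu=r(T)\sqrt{k(T)}\,e_1.
\]
With zero data and $\zeta=e_1$, as $\theta\to\infty$,
\[
J(\theta u)=\theta^2r(T)^2\big(1+k(T)\ip{\bar Ge_1}{e_1}\big)-2\theta r(T)\sqrt{k(T)}\longrightarrow-\infty .
\]
If $T>T_*$, use this construction on $[0,T_*]$. Afterwards freeze the state by taking $A=0$, $B=0$, $D=e_1$ and $u=0$.
\end{proof}

\begin{remark}
Suppose that Assumption \ref{A3} holds with $\Sigma(t)=\E[G^{-1}|\cF_t]$. Then \eqref{threshold} reads $\bar G+k(T)^{-1}\E[G^{-1}]^{-1}>0$. For $T<T_*$ this is strictly weaker than the explicit condition $\bar G+\E[G^{-1}]^{-1}>0$ of \cite[Proposition 2]{SXZ}.

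For $n=1$, $G=1$, $\ell=0$ and $\alpha=0$, inequality \eqref{HJ} bounds the squared Sharpe ratio by $e^{\beta^2T}-1$. This case is classical \cite{HJ,ZL}.
\end{remark}

\begin{remark}
In \eqref{extremal}, substitute $u=\tilde u-(\alpha/\beta)\ip{\mathbf e_r}{X}$ on $[0,T_*]$. The new system has $A=0$ and the same reachable terminal states. By Proposition \ref{prop:Phi}, its matrix $\Phi$ is singular for $T\geq T_*$. Thus a deterministic $A$ does not ensure $\Phi>0$ when $R=0$, contrary to \cite[Proposition 4]{SXZ}. Case (3) of Proposition \ref{prop:Phi} is a valid replacement.
\end{remark}

\subsection{The critical horizon of the mean-variance problem}

Let $\alpha,\beta>0$. After a linear change of the state, the MV problem has $G=\Sigma=I_n$ and $\bar G=-I_n$. Consider the following equation for a function $h(\tau,\theta)$ that is $2\pi$-periodic in $\theta$:
\begin{equation}\label{pde}
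h_\tau=c\,(h_{\theta\theta}+h)+\alpha\sqrt{h^2+h_\theta^2},\qquad h(0,\theta)=\cos\theta .
\end{equation}
The nonlinearity is globally Lipschitz in $(h,h_\theta)$. Standard semilinear parabolic theory \cite[Chapter 7]{Lunardi} therefore gives a unique global solution of class $C^{1,2}$. Define
\[
T_1:=\infty,\qquad T_2:=\inf\big\{\tau:\ h(\tau,\theta)=h_\theta(\tau,\theta)=0\text{ for some }\theta\big\},\qquad T_n:=T_*\quad(n\geq3).
\]
Geometrically, $h$ is the support function of a convex curve that grows out of the point $e_1$, and $T_2$ is the time at which this curve reaches the origin.

\begin{theorem}\label{thm:mv}
Let $\alpha,\beta>0$ and $G=\Sigma=I_n$, and let $g$ be given by \eqref{quadg} with $\bar G=-I_n$.
\begin{enumerate}
\item If $T<T_n$, every problem satisfying Assumptions \ref{A1}--\ref{A3} has a unique optimal control.
\item If $T\geq T_n$, some such problem with $m=1$, $Q=0$ and $R=0$ has $\inf J=-\infty$.
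\item We have $T_*<T_2\leq\pi/(2\alpha)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call $u$ \emph{riskless} if $\ell(X^u,u)=0$ and $X^u(T)$ is a nonzero constant vector $z$. If no control is riskless, then $\Psi<I_n$ by Proposition \ref{prop:Phi}, and \eqref{new} holds. If $u$ is riskless, then zero data and $\zeta=z$ give $J(\theta u)=-2\theta|z|^2$ for all real $\theta$. By freezing the state, an example with a riskless control extends to every longer horizon.

The case $n=1$ thus follows from Proposition \ref{prop:Phi}, and the case $n\geq3$ from Theorem \ref{thm:sharp}. Let $n=2$.

\emph{Step 1: convexity of the curve.} Put
\[
e:=(\cos\theta,\sin\theta)^\top,\quad e^\perp:=(-\sin\theta,\cos\theta)^\top,\quad \gamma:=he+h_\theta e^\perp,\quad \rho:=h+h_{\theta\theta}.
\]
Then $\gamma(0,\cdot)=e_1$, $\gamma_\theta=\rho e^\perp$ and $h_\tau=c\rho+\alpha|\gamma|$. For $\tau<T_2$ we have $\gamma\neq0$. The nonlinearity in \eqref{pde} is smooth away from the origin, so $h$ is smooth for these $\tau$ by Schauder estimates.

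Set $w:=\alpha h_\theta/|\gamma|$ for $\tau<T_2$. Then $|w|\leq\alpha$ and $\alpha|\gamma|_\theta=w\rho$. Applying $1+\partial_\theta^2$ to \eqref{pde} gives
\[
\rho_\tau=c\rho_{\theta\theta}+(w\rho)_\theta+c\rho+\alpha|\gamma|,\qquad\rho(0,\cdot)=0 .
\]
By the maximum principle, $\rho\geq0$ for $\tau<T_2$.

\emph{Step 2: no control is riskless if $T<T_2$.} Suppose that one is. Its state satisfies $|f|\leq\alpha|X|+\beta|\sigma|$. After rotating and scaling, we may assume that $X(T)=e_1$.

Let $v(\tau,y):=|y|\,h(\tau,\arg y)$ for $y\neq0$. Then $\nabla v=\gamma$ and $\nabla^2v=\rho\,e^\perp(e^\perp)^\top/|y|$. Take $Y$ from Lemma \ref{lem:dual}. Since $\rho\geq0$, the drift of $v(T-s,Y(s))$ is at most
\[
|Y|\big(-h_\tau+\alpha|\gamma|+c\rho\big)=0.
\]
As $\nabla v$ is bounded, it follows that
\[
0=\E\ip{Y(T)}{e_1}=\E[v(0,Y(T))]\leq v(T,y)\qquad\text{for all }y\neq0.
\]
So the continuous function $\tau\mapsto\min_\theta h(\tau,\theta)$, which starts at $-1$, has a zero in $[0,T]$. At that time $h=h_\theta=0$ at a minimum point. This contradicts $T<T_2$.

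\emph{Step 3: $T_2\leq\pi/(2\alpha)$.} Let $T=t+\pi/(2\alpha)$ with $t>0$, and take $C=0$, $D=e_2$, $B=0$, $Q=0$ and $R=0$. On $[0,t]$ let $A=0$, and choose $u$ by martingale representation so that $\int_0^tu\dd W=\varsigma:=\operatorname{sign}W(t)$. Afterwards let $u=0$ and $A=\varsigma\alpha(e_1e_2^\top-e_2e_1^\top)$. Then $X(t+s)=(\sin\alpha s,\varsigma\cos\alpha s)^\top$, so $X(T)=e_1$. By Step 2, $T\geq T_2$. Let $t\downarrow0$.

\emph{Step 4: a riskless control for $T=T_2$.} Choose $\theta_0$ with $\gamma(T_2,\theta_0)=0$. A scalar equation with bounded measurable drift and constant nonzero diffusion coefficient has a strong solution \cite{Zvonkin}. We may therefore solve
\[
\dd\vartheta=w(T_2-s,\vartheta)\dd s+\beta\dd W,\qquad\vartheta(0)=\theta_0 .
\]
The process $X(s):=\gamma(T_2-s,\vartheta(s))$ runs from $0$ to $e_1$, and $X(s)\neq0$ for $s>0$. We have
\[
\gamma_\tau=(c\rho+\alpha|\gamma|)e+(c\rho_\theta+w\rho)e^\perp,\qquad\gamma_{\theta\theta}=\rho_\theta e^\perp-\rho e .
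\]
With $u(s):=\beta\rho(T_2-s,\vartheta(s))$, It\^o's formula gives
\[
\dd X=-(\alpha|X|+\beta u)\,e(\vartheta)\dd s+u\,e^\perp(\vartheta)\dd W
\]
on $(0,T_2]$. Since $\rho$ is bounded, this equation holds from time $0$. Hence $u$ is riskless for the adapted coefficients
\[
A=-\alpha\,e(\vartheta)X^\top/|X|,\qquad B=-\beta e(\vartheta),\qquad C=0,\qquad D=e^\perp(\vartheta),\qquad Q=0,\qquad R=0,
\]
which satisfy Assumptions \ref{A1}--\ref{A3}.

\emph{Step 5: $T_2>T_*$.} Step 4 and \eqref{HJ} give $k(T_2)=1$, so $T_2\geq T_*$. Suppose that $T_2=T_*$. Apply the proof of Theorem \ref{thm:sharp}(1) to the process of Step 4, with $z=e_1$. Since $X(t)\neq0$, we may take $\eta=0$ on $(0,T_*)$. There $\kappa\leq k<1$, and \eqref{kappa} holds.

The function $\cT(\kappa(t))-t$ is nonincreasing and nonpositive, and it tends to $0$ as $t\uparrow T_*$. So it vanishes identically. Thus $\kappa=k$, and \eqref{kappa} is an equality for almost every $t$. Fix such a $t$.

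Equality in the Cauchy--Schwarz and Minkowski inequalities gives positive constants $c_1,c_2$ with $f=c_1(\mu e_1-\kappa X)$ and $|f|=c_2|X|$ almost surely. By Girsanov's theorem, $\vartheta(t)$ has full support. Since $f=-|f|e(\vartheta)$, continuity yields, for $\gamma=\gamma(T_2-t,\cdot)$,
\[
c_1(\kappa\gamma-\mu e_1)=c_2|\gamma|\,e\qquad\text{for all }\theta .
\]
The left side is then orthogonal to its $\theta$-derivative $c_1\kappa\rho e^\perp$, so its length is constant. Hence $|\gamma|$ is constant, and $\gamma$ describes a circle of positive radius centered at $\mu e_1/\kappa$. These two facts force $\mu=0$, which contradicts $\kappa=k(t)>0$.
\end{proof}

\section{Examples}\label{sec:ex}

The first two examples show why Theorem \ref{thm:main} needs the regularization and the set $\cA$. In both, $n=m=1$, $\dd X=u\dd s$, and $g$ is given by \eqref{quadg}.

\begin{example}[A solvable problem whose SRE has no regular solution]
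Let $T=\pi/2$ and $J_0(u)=\E\int_0^T(u^2-X^2)\dd s$. Write each path as $X(s)=x\cos s+X(T)\sin s+y(s)$, where $y(0)=y(T)=0$. By Poincar\'e's inequality,
\[
\int_0^T(u^2-X^2)\dd s=-2xX(T)+\int_0^T(\dot y^2-y^2)\dd s\geq-2xX(T).
\]
Equality holds on the deterministic paths with $y=0$. Thus $V(d)=-2xd$ and $\cA=\R$. Problem \ref{P1} is solvable for every $\bar G>0$ and all $x,\zeta$, with optimal mean $(x+\zeta)/\bar G$. However, $\inf J_0=-\infty$ when $x\neq0$. By \eqref{square0}, the SRE with $\eps=0$ has no regular solution.
\end{example}

\begin{example}[Solvability is not monotone in $\bar G$]
Let $T=1$, $x=0$ and $\zeta=1$. Up to an additive constant, let $J_0(u)=\E\int_0^1(X(s)-s)^2\dd s$. Steering to $d$ just before time $1$ shows that $V$ is constant. The infimum is attained only by $X(s)=s$, so $\cA=\{1\}$. Problem \ref{P1} is finite exactly when $\bar G>0$, and solvable exactly when $\bar G=1$.
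\end{example}

\begin{example}[Size of the thresholds]
Let Assumptions \ref{A1}--\ref{A3} hold with $\alpha=0.05$, $\beta=0.4$ and constant $G=\Sigma^{-1}$. By \eqref{phi}, $k(T)=1/2$ at $T\approx3.16$. Up to that horizon, $\bar G>-2G$ guarantees solvability, compared with the explicit condition $\bar G>-G$ of \cite{SXZ}. For the MV problem, the critical horizon is $T_*\approx13.05$ when $n\geq3$. It lies in $(T_*,10\pi]$ when $n=2$.
\end{example}

\section{Concluding Remarks}\label{sec:con}

For bounded coefficients, the regularized SREs determine a function $V$ and, when $V$ is finite, an affine space $\cA$. These two objects decide Problem \ref{P1} for every terminal mean-field cost $g$. For nonnegative, nondegenerate weights, the scalar equation \eqref{phi} gives an explicit threshold for $\bar G$, which is exact for constant $G$ and $n\geq3$. The critical MV horizon is determined in every dimension.

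Two questions remain open here.
\begin{enumerate}
\item For $n\leq2$ and $\alpha>0$, condition \eqref{threshold} is sufficient, but we have not found the best threshold for general $\bar G$.
\item Our extremal coefficients rotate the state. If $A$ may only transfer wealth between accounts at nonnegative rates, the critical horizon may be longer.
\end{enumerate}

\end{document}
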